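# The sign of the bias of the g-formula on signed directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Summary.** Signed causal graphs can reveal the direction of the bias due to unmeasured confounding of a single treatment. We take up the same question for the g-formula, with any number of treatments, time-varying covariates and a static treatment regime. Variables take finitely many values and positivity is assumed. A graphical criterion, checkable in polynomial time, is shown to guarantee on every signed graph that the g-formula is an upper bound for the counterfactual mean. The criterion is also necessary, provided that no unmeasured variable is a parent of another and that only the ranges of the treatments are fixed in advance. A necessary and sufficient condition follows for arbitrary graphs in which each unmeasured node with an unmeasured parent stands for an unknown number of variables. The total bias can have a known sign even though the biases at the separate times do not, and the smallest obstruction to a known sign can involve arbitrarily many treatments.

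*Keywords:* Bias; Causal inference; Completeness; Directed acyclic graphs; Monotonic effects; Time-varying confounding.

## 1. Introduction

VanderWeele and Robins (2010) attached signs to the edges of a causal directed acyclic graph and used them to find the direction of the bias that remains after incomplete adjustment. An estimate that is known to err in one direction can establish an effect although a confounder was never measured. Their result gives sufficient conditions for a single binary treatment. Related results, also for a single treatment, are due to VanderWeele (2008), VanderWeele et al. (2008), Jiang et al. (2014) and Ding et al. (2017).

When treatment varies over time, ordinary adjustment is replaced by the g-formula (Robins, 1986). Pearl and Robins (1995) gave a graphical condition under which it has no bias. Complete criteria for the absence of bias are known for ordinary adjustment (Shpitser et al., 2010) and for sequential adjustment (Jung et al., 2024). When bias is present, it can be bounded using numerical sensitivity parameters (Brumback et al., 2004; Bonvini et al., 2022; Tan, 2023). Zhang and Crawford (2025) find the sign of a different bias, that of ignoring measured time-varying confounders. We know of no earlier characterization of the signed graphs on which the direction of the bias of the g-formula itself is determined.

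This paper gives one, for the two classes of graphs named in the Summary. The natural first attempt is to write the bias as a sum with one term for each treatment and to sign each term. This misses many cases, because conditioning on an earlier treatment opens paths that can make a later term negative while the sum stays non-negative. What matters is whether each confounder has a time after which it is connected to the measured variables only through its own edges into treatments. That time may differ from one confounder to the next.

We first fix some terms. A causal directed acyclic graph is understood as in Pearl (1995). Every variable takes finitely many real values. A positive edge $X\to Z$ asserts that $pr(Z\ge z\mid pa_Z)$ is non-decreasing in $x$, for all $z$ and all values of the other parents. A negative edge asserts that it is non-increasing, and an edge without sign asserts nothing. These are the weak monotonic effects of VanderWeele and Robins, which correspond to the qualitative influences of Wellman (1990). A path has a sign when all its edges do, namely their product. A *model* for a signed graph is a choice of ranges and conditional distributions that obeys the signs. A variable is allowed to ignore a parent. The range of each treatment is fixed in advance and has at least two values, while the other ranges are unrestricted.

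The following example shows that the problem with two treatments is already a new one. Treatment $A_1$, covariate $L$, treatment $A_2$ and outcome $Y$ are recorded in that order. The variables $U$ and $S$ are unmeasured, and every edge in Fig. 1 is positive.

$$A_2\longleftarrow S\longrightarrow A_1\longleftarrow U\longrightarrow Y,\qquad U\longrightarrow L$$

Fig. 1. Positive edges that can produce negative bias

Let $U$ equal $0,1,2$ with probabilities $0.1,0.8,0.1$, and let $L$ be uniform on $\{0,1\}$, $\{0,2\}$, $\{1,2\}$ in these three cases. Let $S$ be a fair coin, $A_1=\max\{1(U\ge1),S\}$, $A_2=S$ and $Y=1(U=2)$. The risk under any regime is $1/10$. The g-formula for treating at both times gives

$$\sum_l E(Y\mid A_1=1,L=l,A_2=1)\,pr(L=l\mid A_1=1)=\frac12\cdot\frac{3}{38}+\frac19\cdot\frac{9}{19}=\frac7{76}<\frac1{10}.$$

The only common cause of a treatment and the outcome raises both, and yet the bias is negative. We will see that this cannot happen if $L$ is instead recorded before $A_1$.

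Section 2 defines the criterion. Section 3 shows that it is sufficient, and section 4 shows that it is necessary when unmeasured variables are not adjacent. Section 5 treats unmeasured nodes of unknown dimension, and section 6 describes what remains open. Proofs are in the Appendix.

## 2. Regime graphs and the signed sequential back-door criterion

Let $G$ be a signed causal directed acyclic graph with measured variables $V_1,\dots,V_n=Y$, listed so that none is an ancestor of an earlier one. Write $\bar V_k=(V_1,\dots,V_k)$. The variables $V_k$ with $k\in T\subseteq\{1,\dots,n-1\}$ are treatments, and the other variables before $Y$ are covariates. All remaining nodes, including any that the analyst chooses to ignore, are called unmeasured.

A static regime $a=(a_k)_{k\in T}$ gives a value to each treatment, and $Y_a$ is the corresponding counterfactual outcome. Put $\pi_k=pr(V_k=a_k\mid\bar V_{k-1})$. Throughout, models are required to satisfy *positivity*: $\pi_k>0$ on every history that has positive probability and agrees with $a$. The g-formula, in its weighted form, is

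$$\psi(a)=E\Big\{Y\prod_{k\in T}\frac{1(V_k=a_k)}{\pi_k}\Big\}.$$

We ask when $\psi(a)\ge E(Y_a)$ in every model. The opposite inequality is handled by replacing $Y$ with $-Y$.

*Definition 1 (Regime Graph).* The regime graph $G_a$ is obtained from $G$ by deleting all edges out of treatments and regarding each treatment as binary, with the value $1$ in the role of $a_k$. The edges into $V_k$ keep their signs if $a_k$ is the largest value of $V_k$. Their signs are reversed if $a_k$ is the smallest value, and removed otherwise.

This is a signed version of the single world intervention graph of Richardson and Robins (2013). In a model for $G_a$ we write $\psi$ for the g-formula with all treatments set to $1$.

*Definition 2 (Exit).* For $k\in T$, let $D_k$ be the set of unmeasured ancestors of $V_1,\dots,V_k$ in $G_a$. Let $\Gamma_k$ be the undirected graph on $D_k\cup\{V_1,\dots,V_k\}$ formed by those edges of $G_a$ between these nodes that point out of an unmeasured node. An *exit path at $k$* is a directed path in $G_a$ from some $U\in D_k$ to $Y$ that contains no other node of $\Gamma_k$. Its first node $U$ is an *exit at $k$*.

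*Definition 3 (Pivot).* Let $U$ be an exit at $k$. An index $t\le k$ is a *pivot for $U$ at $k$* if, once the edges from $U$ to treatments among $V_t,\dots,V_k$ have been removed from $\Gamma_k$, the node $U$ is connected to none of $V_t,\dots,V_k$.

*Definition 4 (Signed Sequential Back-door Criterion).* The graph $G$ satisfies the criterion for $a$ if the following hold in $G_a$ for every $k\in T$ and every exit $U$ at $k$.

(i) If $U\to V_k$ is an edge, then it has a sign, and every exit path at $k$ from $U$ has that sign.

(ii) There is a pivot for $U$ at $k$.

*Remark 1.* The graph $\Gamma_k$ records the dependence among unmeasured variables once $\bar V_k$ is known. The exits are the variables through which this dependence reaches the outcome. Condition (i) is the expected agreement of signs. Condition (ii) involves no signs, only connections and the order of measurement. Both can be checked in polynomial time: the first by propagating signs along the graph, and the second by one graph search for each triple $(k,U,t)$.

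*Remark 2.* If no edge has a sign, then (i) prevents an exit at $k$ from being a parent of any treatment up to $V_k$. Condition (ii) then says that no exit is connected to $V_k$ in $\Gamma_k$. This is the sequential back-door condition of Pearl and Robins (1995) for the given covariates.

Two lemmas are used throughout. The first lets us work entirely with regime graphs.

*Lemma 1.* The pairs $(\psi(a),E(Y_a))$ that arise from models for $G$ are exactly the pairs $(\psi,E(Y))$ that arise from models for $G_a$. Each arises from a model for $G$ in which no variable depends on a treatment.

The second is a form of the propagation of signs established by Wellman (1990) and VanderWeele and Robins (2010).

*Lemma 2.* Every model can be generated by equations $X=f_X(pa_X,\epsilon_X)$ with independent, finitely valued errors, where $f_X$ is non-decreasing in $\epsilon_X$ and monotone in each signed parent in the direction of its sign. Regard each error as a parent with a positive edge. Substitute the equations of a set $N$ of nodes recursively into that of $X$, and consider the directed paths from an argument $Z$ to $X$ whose intermediate nodes lie in $N$. The resulting function is non-decreasing in $Z$ if all these paths are positive, non-increasing if all are negative, and free of $Z$ if there are none.

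## 3. Monotonic effects and the sign of the bias of the g-formula

*Theorem 1.* Let $G$ be any signed causal directed acyclic graph and $a$ a static regime. If $G$ satisfies the signed sequential back-door criterion for $a$, then $\psi(a)\ge E(Y_a)$ in every model for $G$ that satisfies positivity.

The proof removes confounding one variable at a time, over a whole block of treatments. For a suitably chosen exit $U$ with pivot $t$, the treatments from time $t$ onwards are made to respond to a copy of $U$, drawn afresh given the earlier history. This leaves $E(Y_a)$ and all the weights unchanged, and it can only lower the g-formula. The new graph again satisfies the criterion, so the step can be repeated. The inequality used at each step is Chebyshev's for two monotone functions of one variable, as in the association inequalities of Harris (1960) and Esary et al. (1967).

*Example 1.* In Fig. 1 we have $(V_1,V_2,V_3)=(A_1,L,A_2)$, and $U$ is the only exit at $k=3$. The edge $U\to L$ rules out $t=1$ and $t=2$, and the path $U-A_1-S-A_2$ rules out $t=3$. If $L$ is recorded before $A_1$, the time of $A_1$ is a pivot and the bias is non-negative.

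The bias is also non-negative if the edge $U\to L$ is absent. This could not be seen by signing one treatment at a time. With $L$ constant, the model of section 1 has $E(Y\mid A_1=1)=2/19$ and $E(Y\mid A_1=A_2=1)=1/10$, so the second treatment makes a negative contribution. Theorem 1 shows that it can never outweigh the first.

*Example 2.* Keep the order $A_1,L,A_2,Y$. Let $U$ be a parent of all four variables and $S$ a parent of $A_1$ and $Y$, with all edges positive. For the regime $(1,1)$ the criterion holds. At $k=3$ the only pivot for $U$ is $3$ and the only pivot for $S$ is $1$, so pivots must be allowed to differ between confounders.

*Example 3.* Let an unmeasured disease severity evolve along a positive chain $U_1\to\cdots\to U_K\to Y$. At visit $j$ a marker $L_j$ of $U_j$ is recorded, and then a binary treatment $A_j$ is given, with $U_j\to A_j$ positive. Markers may affect later markers and treatments, and treatments may affect any later variable. Neither these edges nor $U_j\to L_j$ need signs. At the time of $A_j$ the only exit is $U_j$, and that time is a pivot. The g-formula for continued treatment is therefore an upper bound, for any number of visits.

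## 4. Necessity of the criterion

*Theorem 2.* Suppose that no unmeasured node of $G$ is a parent of another, and let $a$ be a static regime. Then $\psi(a)\ge E(Y_a)$ in every model for $G$ that satisfies positivity if and only if $G$ satisfies the signed sequential back-door criterion for $a$. If the criterion fails, then $\psi(a)<E(Y_a)$ in some model with binary $Y$ and strictly positive probabilities in which no variable depends on a treatment.

The hypothesis covers every graph whose unmeasured common causes are drawn as bidirected edges. It also allows an unmeasured variable to have any number of measured children, and to be affected by earlier treatments and covariates.

A failure of (i) is easy to exploit. A failure of (ii) is harder, because earlier treatments contribute positive bias that a counterexample must overcome. The proof rests on the following structure.

*Definition 5 (Ladder).* A ladder for an exit $U$ at $k$ consists of disjoint paths $P_0,\dots,P_r$ in $\Gamma_k$ that avoid $U$, where $r\ge0$ and $P_s$ runs from a measured child $I_s$ of $U$ to a measured node $M_s$. We require the following.

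(a) The nodes $I_0,M_0,\dots,M_{r-1}$ are covariates, and $I_1,\dots,I_r,M_r$ are treatments.

(b) The nodes $M_0,\dots,M_r$ are in increasing time order, and $M_r$ is the latest measured node on $P_r$.

(c) For $s<r$, the node $I_{s+1}$ precedes $M_s$ and follows every other measured node on $P_s$.

Only $P_0$ can be a single node, and only if $r\ge1$. A treatment $X$ on $P_s$ is *linked* if it follows all other measured nodes on the part of $P_s$ from $I_s$ to $X$.

*Lemma 3.* Suppose that no unmeasured node is a parent of another and that an exit $U$ at $k$ has no pivot. Then $U$ has a ladder in which every linked treatment other than $M_r$ lies on some $P_s$ with $s\ge1$ and precedes $M_{s-1}$.

In the counterexample, when $I_s$ is assigned, $U$ is almost certainly in a set of values on which it does not affect $I_s$. That treatment therefore adds almost no bias. The covariate $M_{s-1}$ then reveals that a lower value of $U$ is likely after all. This repeats along the ladder until $M_r$ adds a negative bias that is not small. The construction uses the fact that a positive edge need not give a monotone posterior distribution for the parent (see Carter, 2022).

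*Example 4.* Let the measured variables be $A_1,L_1,\dots,A_r,L_r,A_{r+1},Y$, with binary treatments all set to $1$. Let $U$ be a parent of $L_1$, $Y$ and $A_1,\dots,A_r$. For $s<r$ let $S_s$ be a parent of $A_s$ and $L_{s+1}$, and let $S_r$ be a parent of $A_r$ and $A_{r+1}$. Take all edges positive. Then $U$ has no pivot at the time of $A_{r+1}$, so the bias can be negative.

Now randomize any one treatment, by deleting the edges into it. If it is $A_s$ with $s\le r$, the time of $A_{s+1}$ becomes a pivot at the last treatment. If it is $A_{r+1}$, its own time does. At each earlier treatment the current time was already a pivot. The bias is thus non-negative as soon as any one of the $r+1$ treatments is randomized. Its sign cannot be decided by examining the confounding of a bounded number of treatments at a time.

The theorems also apply to the comparison of two regimes.

*Corollary.* Let all treatments be binary, let $\bar1$ and $\bar0$ denote always and never treating, and assume positivity for both. If $G$ satisfies the criterion for $\bar1$, then

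$$\psi(\bar1)-\psi(\bar0)\ge E(Y_{\bar1})-E(Y_{\bar0}).$$

If no unmeasured node is a parent of another and some treatment is a parent of $Y$, the criterion is also necessary for this inequality to hold in every model.

Under the criterion, a protective effect of continued treatment found by the g-formula is therefore real, and at least as large as it appears.

## 5. Unmeasured nodes of unknown dimension

An unmeasured node such as "general health" often stands for several variables whose number is unknown. With this reading, a complete answer is available for any arrangement of the unmeasured nodes.

*Definition 6 (Composite Node).* Let some unmeasured nodes of $G$ be declared composite. An *expansion* of $G$ replaces each composite node by one or more copies, each of which inherits all its edges and their signs. Copies of the same node are not adjacent.

We form a graph $G^*$ by keeping the non-composite nodes and replacing each composite node by two unmeasured copies without parents. Draw an edge from $X$, or from both copies of $X$, to a non-composite node $Z$ whenever $G$ has a directed path from $X$ to $Z$ whose intermediate nodes, if any, are composite. The edge receives a sign if all these paths have that sign. This is a signed version of the exogenization of Evans (2016).

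*Theorem 3.* Let $G$ be a signed causal directed acyclic graph in which every unmeasured node with an unmeasured parent is composite, and let $a$ be a static regime. Then $\psi(a)\ge E(Y_a)$ in every model satisfying positivity for every expansion of $G$ if and only if $G^*$ satisfies the signed sequential back-door criterion for $a$.

*Remark 3.* For a copy $U$ of a composite node, condition (ii) says simply that if $U$ is connected to $V_k$ in $\Gamma_k$, then it has no covariate child before $V_k$. If it has no such child, $t=1$ is a pivot. If it has one, it stays connected through that child to the other copy, and hence to all its own children. In Example 2, therefore, the sign of the bias is known when $U$ is one variable and unknown when $U$ is composite.

*Example 5.* Since $G$ is an expansion of itself, Theorem 3 also gives a second sufficient condition for ordinary graphs. Take positive edges $U_1\to U_2\to Y$, $U_1\to A$ and $U_2\to A$, with $A$ binary and set to $1$. The exit $U_2$ has no pivot in $G$. When $U_2$ is declared composite, however, $G^*$ satisfies the criterion, and we recover the conclusion of VanderWeele and Robins for this graph. The hypothesis of Theorem 2 thus cannot simply be dropped.

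## 6. Discussion

For the graphs covered by Theorems 2 and 3, the criterion says exactly when signs alone make the g-formula a bound. The results concern the functional $\psi(a)$, so they apply to any consistent estimator of it, whether based on weighting, on regression or on both. Loss to follow-up is included by regarding the indicator of remaining in the study as a treatment set to $1$. A joint intervention on an exposure and a mediator is the case of two treatments.

Three questions remain open. First, when an unmeasured node is known to be a single variable and also has an unmeasured parent, Theorems 1 and 3 give only sufficient conditions. Second, necessity was proved with unrestricted ranges, and knowing that certain variables are binary may determine the sign on further graphs. Third, we have not treated regimes in which the assigned treatment depends on earlier covariates.

## Appendix A

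### A.1. Proof of lemma 1

Given a model for $G$, set each treatment to its regime value wherever it occurs as a parent, and replace each treatment $V_k$ by $1(V_k=a_k)$. This gives a model for $G_a$. The probability of every history that agrees with the regime is unchanged, so positivity and the g-formula are preserved. The new mean of $Y$ is $E(Y_a)$.

Conversely, take a model for $G_a$ and let no variable depend on a treatment. If $a_k$ is extreme, represent $1$ by $a_k$ and $0$ by another value.

If $a_k$ is intermediate, let $h=pr(V_k=1\mid pa_{V_k})$. Let $\eta$ be the sum of the ranks of the values of the parents in $G_a$, with ranks reversed along edges that are negative in $G$. For a small constant $\theta>0$, give probability $\theta h$ to $a_k$, probability $\theta\eta$ to a larger value and the remainder to a smaller value. Raising one rank by one raises $\eta$ by one and changes $h$ by at most one, so the signs are obeyed. The constant $\theta$ cancels from the g-formula. ∎

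### A.2. Proof of lemma 2

Take $f_X$ to be the conditional quantile function and $\epsilon_X$ uniform on $(0,1)$. This has the required monotonicity. Since there are finitely many cut points, $\epsilon_X$ can be made finitely valued.

Suppose that the paths in question have a common sign, and let $W\in N$ lie on one of them. All directed paths from $Z$ to $W$ through $N$ have one sign, because they share a continuation to $X$. Induction in topological order shows that each such $W$, and then $X$, is monotone in $Z$ in the direction of its sign. If there is no path, $Z$ never enters the substitution. ∎

### A.3. Proof of theorem 1

By Lemma 1 it suffices to show that $\psi\ge E(Y)$ on any graph $H$ with binary, childless treatments that satisfies (i) and (ii). We use induction on the number of treatments plus the number of edges into treatments from unmeasured ancestors of $Y$. With no treatments, $\psi=E(Y)$.

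Let $V_k$ be the last treatment. The nodes of $\Gamma_k$ form an ancestral set, so their joint distribution is the product of their conditional distributions. By Lemma 2, $E(Y\mid D_k,\bar V_k)$ depends on $D_k$ only through the exits at $k$, and it does not depend on $V_k$.

Suppose first that no exit is connected to $V_k$ in $\Gamma_k$. Group the factors of the joint distribution by components of $\Gamma_k$. Different groups share no unmeasured variable, and the value of $V_k$ occurs only in its own factor. The distribution of the exits given $\bar V_k$ is therefore free of $V_k$, and so is $E(Y\mid\bar V_k)$. The factor $V_k/\pi_k$ can then be dropped from $\psi$. Deleting $V_k$ preserves (i) and (ii), and the induction hypothesis applies.

Suppose now that some exit is connected to $V_k$.

*Step 1: choice of an exit.* For each such exit $U$ and each pivot $t$, consider the component of $U$ in $\Gamma_k$ after the removal in Definition 3. Choose $(U,t)$ so that this component $R$ has as few nodes as possible. Let $J$ be the set of indices of the treatment children of $U$ among $V_t,\dots,V_k$. The only edges of $\Gamma_k$ between $R$ and its complement join $U$ to $V_j$, $j\in J$. Since $V_k\notin R$, the set $J$ is not empty. Replacing $t$ by $\min J$ changes neither $J$ nor $R$, so we assume that $t\in J$.

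We claim that $U$ is the only exit in $R$. Suppose that $U'$ is another, and take a pivot for $U'$, with component $R'$. A path from $U$ to $V_k$ can leave $R$ only at $U$, so it contains no other node of $R$. It therefore survives the removal of edges at $U'$. Since $V_k\notin R'$, it follows that $U\notin R'$. The connected set $R'$ meets $R$ and avoids $U$, so $R'\subseteq R\setminus\{U\}$. This contradicts the choice of $R$.

*Step 2: factorization.* Every measured node of $R$ precedes $V_t$. From an unmeasured node of $R$, follow a directed path towards $V_1,\dots,V_k$ as far as its first measured node. Either that node is in $R$, or the path contains $U$, which is a parent of $V_t$. In both cases the measured parents of the starting node precede $V_t$. The factors belonging to nodes of $R$ thus involve only unmeasured variables in $R$ and $\bar V_{t-1}$.

Put $Z=D_k\setminus R$. Summing out the unmeasured variables of $R$ other than $U$ gives

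$$pr(U=u,Z=z,\bar V_k=v)=f(u,\bar v_{t-1})\,g(z,v)\,h(u,z,v).\tag{1}$$

Here $f$ comes from the factors of $R$, $h$ is the product of the factors of $V_j$ for $j\in J$, and $g$ is the product of the rest. By Step 1, $E(Y\mid D_k,\bar V_k)$ is a function $\mu(U,Z,\bar V_k)$.

An exit path at $k$ from $U$ is also an exit path at each $j\in J$. By (i), these paths and the edges $U\to V_j$, $j\in J$, all have the same sign. Hence, when all treatments in $v$ equal $1$, the functions $h$ and $\mu$ are monotone in $u$ in the same direction. For $\mu$ this follows from Lemma 2.

*Step 3: replacement by a copy.* Let $q(u\mid\bar v_{t-1})$ be the distribution proportional to $f(u,\bar v_{t-1})$, evaluated with the treatments in $\bar v_{t-1}$ equal to $1$. Choose it arbitrarily if $f$ vanishes for all $u$.

Form a graph $H^\circ$ by adding an unmeasured node $U^\circ$ with distribution $q$. Its parents are the covariates before $V_t$, joined to it by edges without sign. Let $U^\circ$ replace $U$ as a parent of $V_j$ for $j\in J$, and change nothing else. Treatments are childless, so $E(Y)$ and $\mu$ are unchanged. When the treatments before $V_t$ equal $1$, the analogue of (1) is

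$$f(u,\bar v_{t-1})\,g(z,v)\,q(u^\circ\mid\bar v_{t-1})\,h(u^\circ,z,v).\tag{2}$$

The sum of (2) over $u$ and $u^\circ$ equals the sum of (1) over $u$. The distribution of $\bar V_{t-1}$ is also unchanged. The two models therefore give the same probabilities, and the same $\pi_j$, to all histories that agree with the regime. In particular, positivity is preserved.

For $v$ that agrees with the regime, Chebyshev's inequality gives

$$\sum_u fh\mu\ \ge\ \Big(\sum_u f\mu\Big)\Big(\sum_u qh\Big).$$

Multiply by $g/\prod_j\pi_j$ and sum over $z$ and over those $v$ that agree with the regime and have positive probability. This yields $\psi\ge\psi^\circ$, where $\psi^\circ$ is the g-formula of the new model.

*Step 4: the criterion is preserved.* At a treatment before $V_t$ nothing has changed. Consider a treatment $V_j$ with $t\le j\le k$. The graph $\Gamma_j^\circ$ gains the node $U^\circ$, which is not an ancestor of $Y$ and so is not an exit. Any node that it loses is $U$ or has a directed path to $U$ through unmeasured nodes, and so belongs to $R$.

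No edge of $\Gamma_j^\circ$ joins $R$ to its complement. An exit in $R$ is therefore not connected to $V_j$. It satisfies (i) vacuously, and $j$ is a pivot for it.

An exit $U'$ outside $R$ has no child in $R$. The second node of any of its exit paths in $H^\circ$ therefore lies outside $\Gamma_j$, as do all later nodes. These are thus exit paths in $H$, and (i) is inherited. A pivot for $U'$ in $H$ remains a pivot, because replacing $U^\circ$ by $U$ would turn a violating path in $\Gamma^\circ_j$ into a violating walk in $\Gamma_j$.

The quantity used in the induction is smaller by $|J|$ in $H^\circ$. Hence $\psi\ge\psi^\circ\ge E(Y)$. ∎

### A.4. Proof of lemma 3

Call a component of $\Gamma_k-U$ a *branch* if it contains a child of $U$. For a branch $B$, let $\alpha(B)$ be the smallest index of a child of $U$ in $B$, and let $\beta(B)$ be the largest index of a measured node in $B$. If $t$ is not a pivot, then either $U$ has a covariate child among $V_t,\dots,V_k$, or some branch has $\alpha(B)<t\le\beta(B)$.

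Taking $t=1$ shows that $U$ has a covariate child before $V_k$. Let $V_c$ be the last one. For $c<t\le k$ there is a branch with $\alpha(B)<t\le\beta(B)$. Let $B(t)$ be the one with the smallest $\alpha$.

Starting from $t_0=k$, define $B_i=B(t_{i-1})$ and $t_i=\alpha(B_i)$, and stop at the first $p$ with $t_p\le c$. The $t_i$ decrease strictly, so the branches are distinct. The nodes $V_{t_1},\dots,V_{t_{p-1}}$ are treatments, and $V_c$ lies in none of $B_1,\dots,B_{p-1}$. For $i\ge2$, whenever the branches exist,

$$\beta(B_{i+1})<t_{i-1}<\beta(B_i).\tag{3}$$

The first inequality holds because $B_{i+1}$ would otherwise have been preferred to $B_i$. The second holds because $V_{t_{i-1}}$ lies in $B_{i-1}$.

Choose a path $P_i'$ in each $B_i$ as follows. It starts at $V_{t_i}$, except that $P'_p$ starts at $V_c$ if $V_c\in B_p$. The path $P'_1$ ends at $V_k$. For $i\ge2$, the path $P_i'$ heads for $V_{\beta(B_i)}$ and stops at its first measured node later than $V_{t_{i-1}}$. If $P_p'$ starts at a treatment, then $V_c\notin B_p$ and $t_p<c$, and we add the single node $V_c$ as $P'_{p+1}$.

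These paths are disjoint. The last starts at a covariate and the others start at treatments. By (3), and because $c<t_{p-1}$, their end nodes are in decreasing time order. Take the largest $i$ for which $P_i'$ ends at a treatment. The paths from $P'_i$ onwards, in reverse order, form a ladder.

Among all ladders, choose one whose node $M_r$ is earliest. Let $X\ne M_r$ be a linked treatment on $P_s$. If $s=0$, or if $X$ follows $M_{s-1}$, then $P_0,\dots,P_{s-1}$ and the part of $P_s$ up to $X$ form a ladder that ends earlier. This is a contradiction. ∎

### A.5. Proof of theorem 2

Sufficiency is Theorem 1. For necessity we construct a model for $G_a$ with $\psi<E(Y)$.

*Step 1: conventions.* Edges without sign may be given signs as we please. A variable other than a treatment or $Y$ may have its order reversed, which reverses the signs of its edges. Variables that are not mentioned are constant, with treatments equal to $1$. In the conditional distribution of a child of a binary variable $W$, we write $\tilde W$ for $W$ if the edge is positive and for $1-W$ if it is negative. By letting each node copy its predecessor in this way along a positive exit path from $U$, we can make $Y$ equal any non-decreasing indicator function of $U$.

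Suppose that (i) fails. We can arrange that the edge $U\to V_k$ is negative and that an exit path from $U$ is positive. Let $U$ be a fair coin, $Y=U$ and $pr(V_k=1\mid U)=1-U/2$. Then $\psi=1/3<1/2=E(Y)$.

Suppose from now on that (i) holds everywhere and that the exit $U$ at $k$ has no pivot. Fix an exit path from $U$ and arrange that it is positive. By (i), all edges from $U$ to treatments up to $V_k$ are then positive.

Take the ladder of Lemma 3. We use only its edges, the edges $U\to I_s$ and the exit path. Each path with more than one node has the form

$$I_s\leftarrow W_1\to C_1\leftarrow W_2\to\cdots\to C_{m-1}\leftarrow W_m\to M_s,$$

where the $C_i$ are measured and the $W_i$ are unmeasured. The dependence of these symbols on $s$ is suppressed, except that we write $S_s$ for $W_1$. The $W_i$ will be binary, and all unmeasured variables of the ladder will be independent of each other and of $U$. By reversing $I_0$ and then the $S_s$ if necessary, we take $U\to I_0$ and all edges $S_s\to I_s$ to be positive.

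*Step 2: a formula for the bias.* The outcome will be the indicator that $U$ takes its largest value. Every treatment will equal $1$ with positive probability whatever its parents, so positivity holds. For $j\in T$ put

$$\rho_j=pr(V_j=1\mid\bar V_{j-1},Y=1)/\pi_j .$$

Let $Q$ be the distribution of histories obtained by setting each treatment to $1$ and drawing each covariate from its distribution given the past and $Y=1$. Then

$$\frac{\psi}{E(Y)}=E\Big(\prod_{j\in T}\frac{V_j}{\pi_j}\,\Big|\,Y=1\Big)=E_Q\Big(\prod_{j\in T}\rho_j\Big).\tag{4}$$

Only histories of positive $Q$-probability are considered below. A treatment off the ladder has $\rho_j=1$. So does a treatment on the ladder that is not linked, since a collider that has not yet been observed separates it from $U$. Note also that different paths of the ladder are independent given $U$.

*Step 3: the last path.* On $P_r$, let the $W_i$ be fair coins and the $C_i$ binary, with

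$$pr(C_i=1\mid W_i,W_{i+1})=(1+\tilde W_i+\tilde W_{i+1})/4,\qquad pr(M_r=1\mid W_m)=(1+\tilde W_m)/3 .$$

For either value of $C_i$, its likelihood has cross-product ratio $3/4$ in $(\tilde W_i,\tilde W_{i+1})$. Given all the $C_i$, the $W_i$ therefore form a binary Markov chain. Its consecutive terms are strictly dependent, in directions that do not vary with the $C_i$. Differences of transition probabilities multiply along a binary chain, so

$$\kappa(x)=pr(M_r=1\mid S_r=x,C_1,\dots,C_{m-1})$$

is strictly monotone in $x$, in a direction that does not vary with the $C_i$.

*Step 4: the case $r=0$.* Let $U$ be a fair coin and $Y=U$.

If $\kappa$ is increasing, put $I_0=\max(U,S_0)$. Given $I_0=1$ and the $C_i$, the variables $U$ and $S_0$ are strictly negatively dependent.

If $\kappa$ is decreasing, let $I_0$ be uniform on $\{0,1\}$, $\{1\}$, $\{0,2\}$, $\{1,2\}$ when $(U,S_0)$ equals $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$ respectively. This obeys both positive signs. Given $I_0=1$ and the $C_i$, the variables $U$ and $S_0$ are strictly positively dependent.

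In both cases any other value of $I_0$ determines $U$ or $S_0$. The ratio $\rho_j$ at $M_0$ is thus at most $1$, and it is less than $1$ when $I_0=1$, which has positive $Q$-probability. By Lemma 3 no other treatment is linked, so (4) gives $\psi<E(Y)$.

*Step 5: the model for $r\ge1$.* Let $U$ take the values $0,-1,\dots,-(r+1)$, and call $l=-U$ its *level*. Thus $Y=1$ exactly at level $0$. For $0<\varepsilon<1$ define

$$\delta_{r-1}=\varepsilon,\qquad \delta_{s-1}=\varepsilon\,\delta_s\cdots\delta_{r-1}\quad(1\le s<r).$$

Below, $\gamma$ denotes a positive constant that depends only on the ladder and may change from line to line. The constants in $O(\varepsilon)$ also depend only on the ladder.

Complete $P_r$ by letting $I_r=1$ with probability $(1+S_r)/2$ at levels $l\le r$, and with probability $(1+\lambda S_r)/8$ at level $r+1$. Take $\lambda=3$ if $\kappa$ is increasing and $\lambda=0$ otherwise. Both choices obey the signs.

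Next let $s<r$, and suppose that $P_s$ has more than one node. Put $e_i=1(W_i\ne W_{i+1})$ and specify the following.

* The variable $I_s$ is binary. It equals $1$ with certainty if $l\le s$, or if $l=s+1$ and $S_s=1$. Otherwise it equals $1$ with probability $\delta_s$.
* A treatment $C_i$ equals $1$ with probability $\delta_s^{\,e_i+2-\tilde W_i-\tilde W_{i+1}}$.
* A covariate $C_i$ equals $1,2,3$ with probabilities $(1-e_i)/8$, $e_i/8$, $(1+\tilde W_i+\tilde W_{i+1})/8$, and equals $0$ otherwise.
* The end node is $M_s=\tilde W_m$.
* The distribution of $W_i$ is proportional to the product of one factor $\delta_s^{\tilde W_i}$ for each treatment among the $C$'s that is a child of $W_i$.

Raising $\tilde W_i$ or $\tilde W_{i+1}$ changes $e_i$ by one, so all signs are obeyed. Put $\omega_s(l)=1$ for $l\le s$ and $\omega_s(l)=1/\delta_s$ for $l>s$.

If $P_0$ is a single node, let $M_0$ be uniform on $\{1,2\}$, $\{0,2\}$, $\{0,1\}$ for $l=0$, $l=1$, $l\ge2$ respectively. In this case put $\omega_0(1)=1/\delta_0$ and $\omega_0(l)=1$ for $l\ne1$.

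Finally, give level $l$ probability proportional to $\prod_{s<r}\omega_s(l)$.

*Step 6: what the history reveals.* Let $s<r$, with $P_s$ not a single node. Let $p_s$ be the probability that $S_s=1$ given the nodes of $P_s$ observed so far, other than $I_s$.

Suppose that all the $C_i$ have been observed, with treatments equal to $1$, but that $M_s$ has not. Given the $C_i$, the distribution of the $W_i$ is proportional to a product with one factor for each $C_i$. The factor is $\delta_s^{e_i}$ for a treatment, and $1-e_i$ or $e_i$ for a covariate equal to $1$ or $2$. For a covariate equal to $0$ or $3$ it is positive and varies by a ratio of at most $3$. Replacing every $W_i$ by $1-W_i$ preserves every $e_i$, so

$$p_s\ge 1/(1+3^m).\tag{5}$$

Suppose further that every covariate $C_i$ equals $1$ or $2$. Then $W_m$ is uniform and independent of the $e_i$. The $e_i$ at covariates are known, and each of the others equals $1$ with probability at most $\delta_s$. Observing one particular value of $M_s$ therefore gives $p_s\le m\delta_s$. If all this occurs, we say that $P_s$ is *resolved*. A single-node path $P_0$ is resolved if $M_0=1$.

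Under $Q$, each covariate $C_i$ on these paths lies in $\{1,2\}$ with probability $1/8$, whatever the past. Given that those on $P_s$ do, $M_s$ takes the required value with probability $1/2$, since $I_s$ carries no information about $S_s$ at level $0$. A single-node path is also resolved with probability $1/2$. Hence

$$Q(P_0,\dots,P_{r-1}\text{ are all resolved})\ge\gamma.\tag{6}$$

Given any history, the probability of level $l$ is proportional to $\prod_{s\le r}b_s(l)$. Here $b_s$ is proportional to the likelihood of the observed part of $P_s$, multiplied by $\omega_s$ if $s<r$. For $s<r$ we have $b_s=\omega_s$ until $I_s$ is observed. After that, if $P_s$ is not a single node, $I_s=1$ under $Q$ and

$$b_s(s+1)=p_s/\delta_s+1-p_s,\qquad b_s(l)=1\quad(l\ne s+1).\tag{7}$$

For a single-node path, $b_0(l)$ is always the same for all $l\ge2$. Once that path is resolved, $b_0(1)=0$ and $b_0(l)=1$ for $l\neq1$. Finally, before $M_r$ is observed we can take $b_r(l)=1$ for $l\le r$, and then $1/8\le b_r(r+1)\le1$.

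*Step 7: the earlier treatments.* Let $V_j\ne M_r$ be a linked treatment on $P_s$. By Lemma 3 and (c), we have $s\ge1$, and at time $j$ every measured node of $P_{s-1}$ except $M_{s-1}$ has been observed, while $M_{s-1}$ has not. Compare a level $l>s$ with level $s$.

* For $i\le s-2$ we have $b_i(l)=b_i(s)$.
* We have $b_{s-1}(l)=1$ and $b_{s-1}(s)\ge\gamma/\delta_{s-1}$. This follows from (5) and (7), or from the definition of $\omega_0$ for a single-node path.
* For $s\le i<r$ we have $b_i(l)\le1/\delta_i$ and $b_i(s)=1$.
* We have $b_r(l)\le b_r(s)$.

The conditional probability of level $l$ is therefore at most $\delta_{s-1}/(\gamma\,\delta_s\cdots\delta_{r-1})=\varepsilon/\gamma$.

The variables on $P_s$ have the same distribution at all levels up to $s$, including level $0$. Consequently $\pi_j\ge\{1-O(\varepsilon)\}\,pr(V_j=1\mid\bar V_{j-1},Y=1)$, and so $\rho_j\le1+O(\varepsilon)$.

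*Step 8: the last treatment.* Let $V_j=M_r$. All other measured nodes of the ladder have been observed. The observation $I_r=1$ multiplies the odds of $S_r=1$ by $2$ at levels up to $r$, and by $1+\lambda$ at level $r+1$. By the choice of $\lambda$, the conditional probability that $M_r=1$ is larger at level $r+1$ than its common value at the other levels. The gap is at least $\gamma$, since the distributions on $P_r$ do not involve $\varepsilon$. Thus $\rho_j\le1$ on every history.

If $P_0,\dots,P_{r-1}$ are all resolved, then by (7) every $b_s(l)$ is bounded above independently of $\varepsilon$, while $\prod_s b_s(r+1)\ge1/8$. Level $r+1$ then has conditional probability at least $\gamma$, and so $\rho_j\le1-\gamma$. Combining this with (4), (6) and Step 7 gives

$$\psi/E(Y)\le\{1+O(\varepsilon)\}(1-\gamma),$$

which is less than $1$ for small $\varepsilon$.

*Step 9: strict positivity.* Transfer the counterexample to $G$ by Lemma 1. Then mix every conditional distribution with the uniform distribution on its range, giving the latter weight $\tau$. Signs are preserved, and no variable depends on a treatment.

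Write the g-formula as a sum, over histories that agree with the regime, of $y$ times the product of the conditional probabilities of the covariates and $Y$. As $\tau\to0$, these factors converge along every history that had positive probability. Along any other history, positivity implies that the first impossible step is not a treatment, and its factor tends to zero. Thus $\psi(a)$ converges to its original value, as does $E(Y_a)$. The strict inequality persists for small $\tau$. ∎

### A.6. Proof of the corollary

Passing from $G_{\bar1}$ to $G_{\bar0}$ reverses the signs of the edges into treatments. Replacing $Y$ by $-Y$ reverses the signs of the exit paths. The criterion for $\bar 1$ and $Y$ is thus the criterion for $\bar0$ and $-Y$. Theorem 1 gives $\psi(\bar1)\ge E(Y_{\bar1})$ and $\psi(\bar0)\le E(Y_{\bar0})$.

For necessity, take the strictly positive counterexample of Theorem 2, with $Y\in\{0,1\}$, and let the treatment $V_j$ be a parent of $Y$. When $V_j=0$, redefine $Y$ to be $1$ if the edge $V_j\to Y$ is negative, and $0$ otherwise. The signs are obeyed and the quantities for $\bar1$ are unchanged, while now $\psi(\bar0)=E(Y_{\bar0})$. ∎

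### A.7. Proof of theorem 3

Forming the regime graph commutes with expansion and with the passage to $G^*$. By Lemma 1 we may therefore work with $H=G_a$ and $H^*$. A non-composite unmeasured node has only measured parents, so no two unmeasured nodes of $H^*$ are adjacent.

Suppose that $H^*$ satisfies the criterion, and take a model for an expansion of $H$. Using Lemma 2, substitute out all copies of composite nodes, and keep their errors as unmeasured variables without parents. The distribution of the measured variables is unchanged. The result is a model for a graph that differs from $H^*$ only in the number of copies of each composite node. By adding unused copies, we may take this number to be at least two.

This graph inherits (i) from $H^*$. For (ii), fix an exit $U$. Map copies to copies of the same node in $H^*$, and fix all other nodes, in such a way that no other node has the same image as $U$. Two copies suffice for this. The map preserves edges, so a pivot for the image of $U$ is a pivot for $U$. Theorem 1 now gives $\psi\ge E(Y)$.

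Suppose instead that $H^*$ fails the criterion. Section A.5 gives a model for $H^*$ with $\psi<E(Y)$ that obeys some assignment of signs to all the edges. For each edge $X\to Z$ of $H^*$, choose a corresponding path in $H$ that has, or can be given, the assigned sign. This is possible because an edge without sign in $H^*$ arises either from a path without sign or from paths of both signs.

Represent the two parentless copies of each composite node by copies that ignore their parents. For each intermediate node of each chosen path, introduce a fresh copy equal to plus or minus its predecessor, according to the sign of the edge. Let $Z$ recover $X$ from its predecessor on the path and then use its conditional distribution from the model for $H^*$. This is a model for an expansion of $H$ with the same distribution of the measured variables, so $\psi<E(Y)$. ∎
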